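\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}

\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\RPE}{\texttt{RPE}}
\DeclareMathOperator{\Log}{Log}
\allowdisplaybreaks

\title{Random Probes with Elimination Beyond Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \RPE{} (random probes with elimination) repeatedly probes a random point whose label is not implied by the earlier answers, and believes every answer. Tao proved that for monotone classifiers its expected error is at most twice the optimum, however noisy the labels are. This article asks which classes of classifiers enjoy such a guarantee. For a class of finite VC-dimension $\lambda$, we show that the approximation ratio of \RPE{} is bounded if and only if the {\em Helly number} $\eta$ is finite, where $\eta$ is the largest size of a minimal labeled set that no classifier fits. The ratio is always at least $1+\ln\eta$ and at most $O(\eta\,(\lambda\log\eta)^{1-1/(\eta-1)})$. For every fixed $\eta$, the upper bound is tight in the worst case. The ratio equals 2 exactly for the classes closed under majority votes, and is at least $5/2$ for all others.
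\end{abstract}

\section{Introduction}

This article studies how much accuracy an active learner loses by treating noisy labels as if they were clean. We first state the question and the reasons for asking it. We then review earlier work, list our results, and outline the analysis.

\subsection{Problem Definitions}

\noindent{\bf Math Conventions.} We write $\log$ for $\log_2$ and $\Log x$ for $\log(1+x)$. For a random variable $X$, let $\|X\|=\sqrt{\E[X^2]}$. Unless stated otherwise, asymptotic notation hides absolute constants only.

\head{Inputs, Conflicts, and Repairs.} A {\em classifier} maps the points of some domain to $\{-1,1\}$. Fix a class $\HH$ of at least two classifiers. An {\em input} is a multiset $P$ of $n$ points, each carrying an arbitrary hidden label. The {\em error} of a classifier is the number of elements of $P$ that it misclassifies, and $k^*$ denotes the smallest error in $\HH$.

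A labeled multiset is {\em consistent} if some $h\in\HH$ classifies all of it correctly. A {\em conflict} is a finite, inclusion-minimal inconsistent multiset. A {\em repair} of $P$ is an inclusion-minimal $R\subseteq P$ such that $P\setminus R$ is consistent. The {\em Helly number} $\eta$ of $\HH$ is the supremum of the sizes of conflicts, and $\lambda$ denotes the VC-dimension of $\HH$. As $\HH$ has two different classifiers, $\eta\ge2$ and $\lambda\ge1$.

\begin{example}
For the monotone classifiers on $\real^2$, a conflict is a point of label $-1$ that dominates or equals a point of label $1$. Thus $\eta=2$, whereas $\lambda=\infty$. For the linear classifiers on $\real^2$, we have $\lambda=3$ and $\eta=4$. One conflict of size 4 is a point of label $-1$ inside a triangle whose corners have label $1$.
\end{example}

\head{The Algorithm.} Tao's algorithm \cite{t18,t25} makes sense for every class:
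\begin{tabbing}
\hspace{6mm}\=\hspace{6mm}\=\hspace{6mm}\=\kill
\> {\bf algorithm} \RPE{} $(P,\HH)$\\
\> 1.\> $V=\HH$\\
\> 2.\> {\bf while} the classifiers in $V$ disagree on some element of $P$\\
\> 3.\>\> probe the label of a uniformly random such element $z$\\
\> 4.\>\> delete from $V$ the classifiers that misclassify $z$\\
\> 5.\> {\bf return} any classifier in $V$
\end{tabbing}
For monotone classifiers, the elements eligible at Line 3 are exactly those that Tao's version has not yet eliminated. The {\em approximation ratio} $\rho(\HH)$ is the least $c$ such that the expected error of \RPE{} is at most $c\cdot k^*$ on every input. It is $\infty$ if there is no such $c$.

\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
\begin{problem}
For which classes $\HH$ is $\rho(\HH)$ finite, and how large is it?
\end{problem}
\end{minipage}}\end{center}

\subsection{Practical Motivations}

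In entity matching, a probe asks a human whether two records describe the same object. \RPE{} has two attractions there. Its output never contradicts an answer of the human, and it needs only consistency tests. For linear classifiers such a test is a linear program, whereas minimizing the error is NP-hard when the dimensionality is part of the input \cite{hsv95}.

Tao \cite{t25} points out that an application may prefer a subclass of the monotone classifiers, and that his coreset algorithm handles any subclass. What happens to \RPE{}? Its expected number of probes remains $O(w\Log\frac nw)$, where $w$ is the dominance width of $P$, because the additional eliminations count as attrition in the game of \cite[Section 2.2]{t25}. The error analysis, however, relies on conflicts being pairs. In other classes, a wrong label can look harmless when it is accepted and cause damage only in combination with later, correct labels.

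\subsection{Related Work}

\noindent{\bf Active Classification.} For a general class, \RPE{} is the algorithm of Cohn, Atlas, and Ladner \cite{cal94}, which was designed for the case $k^*=0$; see \cite{h14} for its analysis in that case. Noise-tolerant variants discard a classifier only on statistical evidence \cite{bbl09}. Moakhar et al.\ \cite{mlg26} recently obtained a $(1+\epsilon)$-approximation for general classes in this way. Such algorithms overrule some of the labels they see and do not bound $\rho(\HH)$.

A weak bound is easy to obtain. With probability at least $1/2$, the first $n/(2k^*)$ elements in a random order of $P$ agree with a fixed optimal classifier. The standard bound for consistent learners \cite{behw89} then gives \RPE{} an error of $O(\lambda k^*\Log\frac n{k^*})$ with constant probability. The ratio $n/k^*$ can be replaced by the star number \cite{h16}, but that number is infinite even for linear classifiers in the plane.

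\head{Greedy Algorithms in Random Order.} Tao \cite{t18,t25} proved that $\rho=2$ for monotone classifiers. Veldt \cite{v22} showed that the complement of the random greedy independent set of a graph is an expected 2-approximate vertex cover. In our terms, this covers every class with $\eta=2$. The iterative random dictator of Meir, Procaccia, and Rosenschein \cite{mpr10} is the same process when each agent owns one point. They bound its ratio, independently of the number of agents, for linear classifiers on a line. We know of no published bound independent of $n$ for general VC classes with a given $\eta\ge3$.

\head{Helly Numbers.} Our $\eta$ is the {\em hollow star number} of Bousquet et al.\ \cite{bhmz20}, a close relative of the coVC-dimension of Kane et al.\ \cite{klmy19}. Under a mild closure condition, its finiteness decides whether some proper PAC learner can avoid a logarithmic factor in the sample size \cite{bhmz20}. That result concerns clean labels and a specially designed learner.

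\subsection{Our Results}

We show that {\em a class of finite VC-dimension has a finite ratio if and only if its Helly number is finite} (Corollary~\ref{crl:char}). The upper bounds are:
\begin{itemize}
\item Every class satisfies $\rho(\HH)=O(\eta\,(\lambda\log\eta)^{1-1/(\eta-1)})$ (Theorem~\ref{thm:vc}).
\item For linear classifiers in $\real^d$, monotone or not, the same method gives $O(d)$ (Theorem~\ref{thm:lin}).
\end{itemize}
The lower bounds are:
\begin{itemize}
\item Every class satisfies $\rho(\HH)\ge1+\sum_{j=1}^{\eta-1}1/j$ (Theorem~\ref{thm:helly}).
\item For all $\lambda\ge1$ and $\eta\ge3$, some class has ratio $\Omega(\lambda^{1-1/(\eta-1)})$ (Theorem~\ref{thm:lb-vc}). Linear classifiers have ratio $\Omega(d)$ (Theorem~\ref{thm:lb-lin}).
\item No bound of the form $\lambda\cdot\mathrm{polylog}\,\eta$ holds (Theorem~\ref{thm:lb-eta}).
\end{itemize}
For every fixed $\eta$, the worst ratio is therefore $\Theta(\lambda^{1-1/(\eta-1)})$, with constants depending on $\eta$. Tao's constant is the first term of the sequence $2,\ \Theta(\lambda^{1/2}),\ \Theta(\lambda^{2/3}),\ldots$ Table~\ref{tab} collects the bounds.

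\begin{table}[t]\centering
\begin{tabular}{c|c|c|c}
{\bf class} & {\bf ratio of \RPE} & {\bf refs} & {\bf remarks}\\ \hline\hline
monotone; any with $\eta=2$ & $2$ & \cite{t25}; \cite{v22} & \\
any & $O(\lambda\Log\frac n{k^*})$ & via \cite{behw89} & constant probability\\ \hline\hline
any & $O(\eta\,(\lambda\log\eta)^{1-1/(\eta-1)})$ & Thm.~\ref{thm:vc} & \\
linear in $\real^d$ & $\Theta(d)$ & Thms.~\ref{thm:lin}, \ref{thm:lb-lin} & monotone or not\\ \hline
any & $\ge1+\ln\eta$ & Thm.~\ref{thm:helly} & \\
worst case & $\Omega(\lambda^{1-1/(\eta-1)})$ & Thm.~\ref{thm:lb-vc} & all $\lambda\ge1$, $\eta\ge3$\\
worst case & $\Omega(\lambda\,(\eta/\log\eta)^{1/3})$ & Thm.~\ref{thm:lb-eta} & some $\lambda,\eta\to\infty$
\end{tabular}
\caption{Earlier and new bounds for Problem 1}\label{tab}
\end{table}

\subsection{Overview of Our Analysis}

We run \RPE{} in continuous time, and say that an element {\em dies} when the accepted labels force it to be misclassified. Call an element {\em bad} if a fixed optimal classifier misclassifies it. Trouble starts at the time $\sigma$ when the first bad element is accepted. We divide the later deaths at roughly time $K\sigma$, for a parameter $K\ge1$.

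\head{Early Deaths.} In any class, at most $k^*$ elements die, in expectation, at the very moments when bad elements are accepted. Any other death before time $K\sigma$ can be turned into one of these by moving at most $\eta-2$ accepted elements in front of $\sigma$. The move does not change the output, and costs a factor $K^{\eta-2}$ in probability.

\head{Late Deaths.} An element that dies late must have escaped probing for a long time. For a fixed output, this is unlikely to happen to many elements. A union bound over all outputs would cost a factor $\log n$. However, the elements yet to die always form a {\em repair} of the remaining input, and the number of repairs of size at most $r$ turns out to be polynomial in $r$, regardless of $n$. It follows that only $O(\lambda\eta\log\eta)/t$ elements die after time $t$. Balancing the two estimates gives the exponent $1-1/(\eta-1)$.

\section{The Expected Error of \RPE} \label{sec:main}

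For $\Gamma\ge1$, call a class {\em $\Gamma$-sparse} if, for every $r\ge0$, every input has at most $\exp(\Gamma+\sqrt{\Gamma r})$ repairs of size at most $r$. This section establishes:

\begin{theorem}\label{thm:main}
If $\HH$ is $\Gamma$-sparse and has a finite Helly number $\eta$, then for every $K\ge1$,
\[
\rho(\HH)\le1+e\,\eta\,K^{\eta-2}+O(\Gamma/K).
\]
\end{theorem}

For a consistent labeled multiset $A$, let $\HH[A]$ be the set of classifiers that are correct on $A$. A repair of an input $Q$ under $\HH[A]$ is a repair, under $\HH$, of the disjoint union of $Q$ and $A$. Hence, if $\HH$ is $\Gamma$-sparse, so is $\HH[A]$.

\subsection{A Continuous-Time View}

Let every element of $P$ {\em ring} according to an independent Poisson process of rate 1. The {\em scan} processes the rings in time order. It {\em accepts} a ringing element if the element is consistent with those accepted so far, and {\em rejects} it otherwise. Only the first ring of an element matters, and the first rings come in uniformly random order. Define
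\begin{align*}
A_t&=\text{the set of elements accepted by time $t$},\\
D_t&=\{p\in P\mid A_t\cup\{p\}\text{ is inconsistent}\},\\
R&=D_\infty,\qquad Z_t=|R\setminus D_t|.
\end{align*}
The elements of $D_t$ are {\em dead} at time $t$, and those outside $A_t\cup D_t$ are {\em open}. The set $R$ consists of the rejected elements and is a repair of $P$.

The scan simulates \RPE{} with $V=\HH[A_t]$. Indeed, a ring changes $V$ exactly when the classifiers in $V$ disagree on the ringing element, and the next such element to ring is uniformly distributed. The error of \RPE{} is therefore distributed as $|R|$.

An element that all classifiers misclassify adds 1 to both $|R|$ and $k^*$ and has no other effect, so we assume that there is none. We also assume $k^*\ge1$, since otherwise $R=\emptyset$. Fix an optimal classifier. Let $B$ be the set of the $k^*$ {\em bad} elements that it misclassifies, and let $G=P\setminus B$ be the set of {\em good} elements. As $|R|\le k^*+|R\cap G|$, it suffices to bound $\E|R\cap G|$. Let
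\[
\sigma=\text{the first time at which a bad element is accepted}.
\]
If no bad element is accepted, then $\sigma=\infty$ and no good element dies, because $G$ is consistent.

\subsection{Early Deaths}

The first lemma isolates the symmetry behind the proofs in \cite{t25,v22}. It holds for every class.

\begin{lemma}\label{lmm:sym}
For each $b\in P$, the expected number of elements that die at the moment $b$ is accepted is at most 1. (The number is 0 if $b$ is rejected.)
\end{lemma}
\begin{proof}
Divide the scan into steps, each ending when an open element rings. Consider a step that starts with accepted set $A$ and with $m$ open elements, including $b$. Let $N$ be the set of open $p$ such that $A\cup\{b,p\}$ is inconsistent. If $b$ rings next, exactly the elements of $N$ die. Also, $b$ dies in this step exactly when an element of $N$ rings next. Thus, the expected number of deaths caused by $b$ in the step and the probability that $b$ dies in the step both equal $|N|/m$. Summing over the steps proves the lemma, because $b$ dies at most once.
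\end{proof}

\begin{lemma}\label{lmm:early}
For every $K\ge1$, we have $\E|D_{K\sigma}\cap G|\le K^{\eta-2}k^*$.
\end{lemma}
\begin{proof}
Fix $p\in G$, and let $\mathcal{F}$ be the event that $p$ dies at a moment when a bad element is accepted. We show that, for every repair $R_0$ containing $p$,
\begin{equation}\label{eqn:move}
\Pr[R=R_0\text{ and }\mathcal{F}]\ \ge\ K^{-(\eta-2)}\cdot\Pr[R=R_0\text{ and }p\in D_{K\sigma}].
\end{equation}
The lemma then follows by summing over $R_0$ and $p$ and applying Lemma~\ref{lmm:sym} to every $b\in B$.

By the {\em time} of an element we mean the time of its first ring. Set $A=P\setminus R_0$. Induction along the scan shows that $R=R_0$ if and only if every element of $R_0$ is inconsistent with the elements of $A$ that precede it. Consequently:
\begin{equation}\label{eqn:mono}
\text{decreasing the times of elements of $A$ preserves the event $R=R_0$.}
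\end{equation}

Since $A\cup\{p\}$ is inconsistent, $A$ contains a bad element. Condition on the times of all bad elements, and let $s$ be the smallest time in $A\cap B$. Condition further on the set $S$ of elements of $A$ whose times are at most $Ks$. We prove \eqref{eqn:move} under this conditioning, which leaves the times of the good elements independent.

If $R=R_0$, then $\sigma=s$ and $A_{K\sigma}=S$. We may thus assume that $S\cup\{p\}$ is inconsistent, for otherwise the right side of \eqref{eqn:move} is 0. Every conflict in $S\cup\{p\}$ contains $p$ and at least one bad element. Choose one, $W$, whose latest bad element $b$ is as early as possible. Set $W'=W\cap S\cap G$, so that $|W'|\le\eta-2$.

Let $\mathcal{E}$ be the event that all elements of $W'$ have times below $s$. Each of these times is exponential, conditioned on being at most $Ks$. Hence
\[
\Pr[\mathcal{E}]=\Big(\frac{1-e^{-s}}{1-e^{-Ks}}\Big)^{|W'|}\ge K^{-(\eta-2)}.
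\]
Conditioning on $\mathcal{E}$ makes the times in $W'$ stochastically smaller. By \eqref{eqn:mono}, $\Pr[R=R_0\mid\mathcal{E}]\ge\Pr[R=R_0]$.

Finally, suppose that $\mathcal{E}$ occurs and $R=R_0$. Once $b$ is accepted, all of $W\setminus\{p\}$ has been accepted, so $p$ is dead. By the choice of $W$, it cannot have died earlier. Thus $\mathcal{F}$ occurs, and \eqref{eqn:move} follows.
\end{proof}

\head{Remark.} Lemma~\ref{lmm:early} does not use sparsity. For $\eta=2$, letting $K\to\infty$ gives $\E|R\cap G|\le k^*$, which recovers the ratio 2 of \cite{t25,v22}.

\subsection{Late Deaths}

We begin with a scan of bounded duration, for which $A_t$, $D_t$, $R$, and $Z_t$ are defined as before.

\begin{lemma}\label{lmm:uniform}
Under a $\Gamma$-sparse class, let each element of an input $Q$ ring exactly once, at an independent uniform time in $[0,1]$. Then $\|Z_t\|\le81\Gamma/t^2$ for all $t\in(0,1]$.
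\end{lemma}
\begin{proof}
Set $s=t/2$ and condition on the history up to time $s$. Let $Q'$ be the set of open elements. None of them has rung, so their times are independent and uniform in $(s,1]$. List the repairs of $Q'$ under $\HH[A_s]$ as $R_1,R_2,\ldots$ in nondecreasing order of size. The set $R\setminus D_s$ is one of them, say $R_I$. As its size is $Z_s$, sparsity gives
\begin{equation}\label{eqn:index}
\ln I\le\Gamma+\sqrt{\Gamma Z_s}.
\end{equation}

For a fixed $i$, continue the scan from time $s$ while ignoring the rings of $R_i$. Let $L_i$ be the set of elements of $R_i$ that are not dead at time $t$ in this auxiliary scan. Then $L_i$ is independent of the times of $R_i$. If $I=i$, the two scans accept the same elements. In that case $Z_t=|L_i|$, and no element of $L_i$ rings in $(s,t]$, since it would have been accepted. Given $L_i$, the latter event has probability at most $e^{-s|L_i|}$. Hence, for every $y>0$,
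\[
\Pr[I=i\text{ and }sZ_t\ge2\ln i+y]\le e^{-y}/i^2 .
\]
Sum over $i$ and remove the conditioning. The variable $\xi=\max\{0,sZ_t-2\ln I\}$ then satisfies $\Pr[\xi\ge y]\le2e^{-y}$, so $\|\xi\|\le2\le2\Gamma$. By \eqref{eqn:index} and $\|\sqrt{Z_s}\|\le\sqrt{\|Z_s\|}$,
\begin{equation}\label{eqn:rec}
\frac t2\,\|Z_t\|\le4\Gamma+2\sqrt{\Gamma\,\|Z_{t/2}\|}.
\end{equation}
Let $M=\sup_{0<t\le1}t^2\|Z_t\|$, which is at most $|Q|$. Multiply \eqref{eqn:rec} by $2t$ and use $\|Z_{t/2}\|\le4M/t^2$. This yields $M\le8\Gamma+8\sqrt{\Gamma M}$, and hence $M\le81\Gamma$.
\end{proof}

Applying the lemma to a sample of $P$ gives the right decay in $t$.

\begin{lemma}\label{lmm:late}
Under a $\Gamma$-sparse class, the Poisson scan satisfies $\|Z_t\|=O(\Gamma/t)$ for all $t>0$.
\end{lemma}
\begin{proof}
Let $Y$ be the number of rings in $(2t,3t]$ of the elements of $D_{2t}\setminus D_t$. Given the history up to time $2t$, its expectation is $t\,|D_{2t}\setminus D_t|$.

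Form an input $Q$ with one copy of an element for each of its rings in $(0,3t]$. Given $Q$, the ring times divided by $3t$ are independent and uniform in $[0,1]$, so Lemma~\ref{lmm:uniform} applies to the scan of $Q$. Every ring counted by $Y$ is an element of $Q$ that is rejected but is not dead at the rescaled time $1/3$. Hence $\|Y\|\le729\Gamma$. By Jensen's inequality, $\big\||D_{2t}\setminus D_t|\big\|\le729\Gamma/t$. Summing this bound over $t,2t,4t,\ldots$ proves the lemma.
\end{proof}

\subsection{Putting the Two Bounds Together}

Lemma~\ref{lmm:late} cannot be used directly at time $K\sigma$, because $\E[1/\sigma]=\infty$. We get around this by integrating over the time of the first accepted bad element.

For $b\in B$, let $T_b$ be the first time at which $b$ is inconsistent with the good elements that have rung. Since $\{b\}$ is consistent and $G\cup\{b\}$ is not, $0<T_b<\infty$ almost surely. Call a ring of $b$ {\em live} if it occurs before $T_b$. Until the first live ring, the scan accepts all good rings and rejects all bad ones. Thus, $\sigma$ is the time of the first live ring. Define
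\[
\tau_b=\min\{\sigma,T_b\}.
\]
Let $D^b_t$, $R^b$, and $Z^b_t$ refer to the scan of the same rings that starts with $b$ already accepted. This is a scan under $\HH[\{b\}]$, so Lemma~\ref{lmm:late} applies to it.

Suppose that we insert an extra ring of $b$ at time $s$. It becomes the first live ring if and only if $s<\tau_b$. In that case, the accepted set at time $s$ consists of $b$ and the good elements that have rung. The same is true in the scan that starts with $b$, so the two scans coincide from time $s$ on. The Mecke equation (Appendix~\ref{app}) now gives, for every non-negative function $F$,
\begin{equation}\label{eqn:mecke}
\E\big[\mathbf{1}_{\sigma<\infty}\cdot F(\sigma,(D_t)_{t\ge\sigma})\big]
=\sum_{b\in B}\E\int_0^{\tau_b}F(s,(D^b_t)_{t\ge s})\,ds .
\end{equation}
In particular,
\begin{equation}\label{eqn:split}
\E|R\cap G|=\sum_{b\in B}\E\big[\tau_b\,|R^b\cap G|\big]
\le\sum_{b\in B}\E\big[\tau_b\,|D^b_{K\tau_b}\cap G|\big]+\sum_{b\in B}\E\big[\tau_b\,Z^b_{K\tau_b}\big].
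\end{equation}

\head{The First Sum.} Set $L=K\eta/(\eta-1)$, so that $Ls\ge K\tau_b$ whenever $s\ge(1-1/\eta)\tau_b$. By \eqref{eqn:mecke} and Lemma~\ref{lmm:early},
\[
\frac1\eta\sum_{b\in B}\E\big[\tau_b\,|D^b_{K\tau_b}\cap G|\big]
\le\sum_{b\in B}\E\int_0^{\tau_b}|D^b_{Ls}\cap G|\,ds
=\E|D_{L\sigma}\cap G|\le L^{\eta-2}k^*.
\]
The first sum is thus at most $e\,\eta\,K^{\eta-2}k^*$.

\head{The Second Sum.} If $\tau_b>1/k^*$, then $K\tau_b\ge\max\{s,K/k^*\}$ for all $s<\tau_b$. By \eqref{eqn:mecke} and Lemma~\ref{lmm:late}, these outcomes contribute at most
\[
\sum_{b\in B}\E\int_0^{\tau_b}Z^b_{\max\{s,K/k^*\}}\,ds\ \le\ \E[Z_{K/k^*}]=O(\Gamma k^*/K).
\]
For the remaining outcomes, fix $b$ and let $t$ range over the values $2^{-j}/k^*$ with $j\ge1$. By the Cauchy--Schwarz inequality and Lemma~\ref{lmm:late},
\begin{equation}\label{eqn:scale}
\E\big[\mathbf{1}_{t<\tau_b\le2t}\cdot\tau_bZ^b_{K\tau_b}\big]
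\le2t\,\|Z^b_{Kt}\|\sqrt{\Pr[t<\tau_b\le2t]}
=O(\Gamma/K)\sqrt{\Pr[t<\tau_b\le2t]}.
\end{equation}

It remains to show that the square roots have a bounded sum. The function $q(x)=\Pr[T_b>x]$ falls continuously from 1 to 0, so $q(t_0)=1/e$ for some $t_0>0$. Moreover, $q(x+y)\le q(x)q(y)$, because disjoint time intervals are independent and subsets of a consistent set are consistent. Hence $q(x)\le e^{-\lfloor x/t_0\rfloor}$ for all $x$, and $1-q(x)\le1/\lfloor t_0/x\rfloor$ for $x\le t_0$. It follows that
\[
\Pr[t<\tau_b\le2t]\le\Pr[\sigma\le2t]+\Pr[t<T_b\le2t]\le2k^*t+4\min\{t/t_0,\,t_0/t\}.
\]
Over our values of $t$, the square roots of these bounds sum to $O(1)$, by comparison with geometric series. Summing \eqref{eqn:scale} over $t$ and $b$ thus gives $O(\Gamma k^*/K)$. Theorem~\ref{thm:main} now follows from \eqref{eqn:split}.

\section{Counting Repairs}

To apply Theorem~\ref{thm:main}, we need to show that a class is sparse. Doing so yields the two theorems below. A {\em linear classifier} maps $x\in\real^d$ to 1 if and only if $a\cdot x\ge\theta$, where $a\in\real^d$ and $\theta\in\real$. It is monotone exactly when $a\ge0$ coordinatewise.

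\begin{theorem}\label{thm:vc}
Every class with finite VC-dimension $\lambda$ and finite Helly number $\eta$ satisfies
\[
\rho(\HH)=O\big(\eta\,(\lambda\log\eta)^{1-1/(\eta-1)}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lin}
The linear classifiers on $\real^d$, and the monotone linear classifiers on $\real^d$, have ratio $O(d)$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:vc}}

Once we decide which elements of one repair to keep, every conflict shrinks. This is the idea of iterative compression for hitting sets \cite{fgk10}, and we combine it with Sauer's lemma. Let $\Phi(r)=\sum_{i=0}^\lambda\binom ri$.

\begin{lemma}\label{lmm:count}
Suppose that a nonempty class $\HH$ has VC-dimension at most $\lambda$, and that every conflict contained in $P$ has at most $j$ elements, where $j\ge1$. Then $P$ has at most $\Phi(r)^{j-1}$ repairs of size at most $r$.
\end{lemma}
\begin{proof}
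We use induction on $j$. For $j=1$, the only repair is the union of the conflicts. For $j\ge2$, fix a repair $R_0$ of size at most $r$; if none exists, we are done. Every repair $R$ is the set of elements misclassified by some classifier. By Sauer's lemma, the set $A=R_0\setminus R$ therefore takes at most $\Phi(r)$ values.

Fix such a value $A$. The repair $R$ is then determined by $R\setminus R_0$. This set is a repair of $P\setminus R_0$ under $\HH[A]$, since otherwise $R$ would not be minimal.

Let $S\subseteq P\setminus R_0$ be a conflict under $\HH[A]$. Then $S\cup A$ contains a conflict $W$ under $\HH$. As $P\setminus R_0$ is consistent, $W$ meets $A$. The set $W\cap S$ is inconsistent under $\HH[A]$, so it equals $S$, and $|S|\le j-1$. By induction, there are at most $\Phi(r)^{j-2}$ choices of $R\setminus R_0$ of size at most $r$.
\end{proof}

We have $\Phi(r)\le(e(1+r/\lambda))^\lambda$ and $1+r/\lambda\le\eta\,(1+\frac r{\lambda\eta})$. Since $\ln(1+x)\le\sqrt x$,
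\[
(\eta-1)\ln\Phi(r)\le\lambda\eta\,(1+\ln\eta)+\sqrt{\lambda\eta\,r}.
\]
Hence $\HH$ is $\Gamma$-sparse for $\Gamma=\lambda\eta\,(1+\ln\eta)$. Theorem~\ref{thm:main} with $K=(\lambda\log\eta)^{1/(\eta-1)}$ gives Theorem~\ref{thm:vc}.

\subsection{Proof of Theorem~\ref{thm:lin}}

The count needed here is the known bound on bases with few violated constraints \cite{m95}, proved by the sampling method of Clarkson and Shor \cite{cs89}. We include the argument to avoid general-position assumptions.

Set $m=d+1$. Let $C_0$ be the set of permitted vectors $(a,\theta)$, namely $\real^m$ or its subset with $a\ge0$. To an element $p$ at location $x$ with label $y$, assign the closed convex set $C_p=\{(a,\theta)\in C_0\mid y(a\cdot x-\theta)\ge1\}$. By lowering $\theta$ slightly and rescaling, one sees that a finite $S$ is consistent if and only if $C_0\cap\bigcap_{p\in S}C_p\ne\emptyset$. Helly's theorem thus gives $\eta\le m+1$.

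For a consistent $S$, let $v(S)$ be the unique shortest vector in this intersection. There is a {\em basis} $F\subseteq S$ with $|F|\le m$ and $v(F)=v(S)$. This is trivial for $S=\emptyset$. Otherwise, apply Helly's theorem to the sets $C_p$, $p\in S$, together with the open ball of radius $|v(S)|$ around the origin.

For each repair $R$, fix a basis $F_R$ of $P\setminus R$. Suppose that two repairs satisfy $F_R\cap R'=F_{R'}\cap R=\emptyset$. Then $v(P\setminus R')$ satisfies the constraints of $F_R$, and $v(P\setminus R)$ satisfies those of $F_{R'}$. The two vectors thus have the same length and, by uniqueness, coincide. Hence $P\setminus(R\cap R')$ is consistent, which forces $R=R'$.

Now place each element of $P$ in a set $X$ independently with probability $\pi=m/(m+r)$. By the previous paragraph, the events ``$F_R\subseteq X$ and $R\cap X=\emptyset$'' are disjoint. If $|R|\le r$, the event has probability at least $\pi^m(1-\pi)^r$. For $r\ge1$, the number of such repairs is therefore at most
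\[
(1+r/m)^m(1+m/r)^r\le\exp(\sqrt{mr}+m).
\]
The case $r=0$ is trivial. Both classes are thus $m$-sparse, and Theorem~\ref{thm:main} with $K=1$ gives the ratio $O(d)$.

\section{A Finite Ratio Needs a Finite Helly Number}

Our first lower bound holds for each individual class.

\begin{theorem}\label{thm:helly}
Every class satisfies $\rho(\HH)\ge1+\sum_{j=1}^{\eta-1}1/j$. In particular, $\eta=\infty$ implies $\rho(\HH)=\infty$.
\end{theorem}
\begin{proof}
Take a conflict $\{b,p_1,\ldots,p_q\}$ with $q\ge1$. Let $P$ consist of $b$ and $M$ copies of each $p_i$. A subset of $P$ is inconsistent if and only if it contains $b$ and a copy of every $p_i$. Thus $k^*=1$. Among the $q+1$ groups of copies, the scan rejects exactly the group whose first member comes last. That group is $\{b\}$ with probability
\[
\pi=\prod_{j=1}^q\frac{jM}{jM+1}.
\]
The expected error is $\pi+M(1-\pi)$, which tends to $1+\sum_{j=1}^q1/j$ as $M\to\infty$.
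\end{proof}

Call $\HH$ {\em majority-closed} if, on every finite set of points, the majority vote of any three of its classifiers agrees with some classifier in $\HH$.

\begin{corollary}\label{crl:char}
(i) If $\lambda<\infty$, then $\rho(\HH)<\infty$ if and only if $\eta<\infty$. (ii) A majority-closed class has $\rho(\HH)=2$, and every other class has $\rho(\HH)\ge5/2$.
\end{corollary}
\begin{proof}
Part (i) combines Theorems~\ref{thm:vc} and \ref{thm:helly}. Part (ii) follows from Theorem~\ref{thm:helly}, the remark after Lemma~\ref{lmm:early}, and the classical fact \cite{bp75} that $\HH$ is majority-closed if and only if $\eta=2$.

To check that fact, suppose that a conflict has three distinct elements $p_1,p_2,p_3$. Take classifiers $h_1,h_2,h_3$ such that, within the conflict, $h_i$ misclassifies only $p_i$. Their majority is correct on the whole conflict, so $\HH$ is not majority-closed. Conversely, label a finite set by the majority of three classifiers. Any two elements are classified correctly by one of the three. If $\eta=2$, the set is therefore consistent.
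\end{proof}

\section{Lower Bounds in Terms of the Dimension}

We next show that Theorem~\ref{thm:vc} is tight for every fixed $\eta$, and that Theorem~\ref{thm:lin} is tight. In both constructions $k^*=1$.

\begin{theorem}\label{thm:lb-vc}
For all integers $\lambda\ge1$ and $\eta\ge3$, there is a class with VC-dimension $\lambda$, Helly number $\eta$, and ratio at least $\frac23\lambda^{1-1/(\eta-1)}$.
\end{theorem}
\begin{proof}
The domain consists of a point $b$ and $\lambda$ disjoint groups of $\eta-1$ points each. We identify a classifier with the set of points that it maps to 1. The class contains $h^*=\{b\}$ and every set formed by choosing exactly one point from each group.

A shattered set containing $b$ has size 1, and any other has at most one point per group. As one point from each group can be shattered, the VC-dimension is $\lambda$.

Let $S$ be inconsistent, and let $z\in S$ be misclassified by $h^*$. If $S$ gives $b$ the label 1, that element and $z$ are inconsistent. Otherwise, some group admits no choice that agrees with $S$. In that group, $S$ has two points of label 1, or one point with both labels, or all $\eta-1$ points with label $-1$. Together with $z$, these form an inconsistent set of size at most $\eta$. Conversely, $b$ and one group, all labeled $-1$, form a conflict. The Helly number is thus $\eta$.

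Let $P$ contain every point once with label $-1$, so that $k^*=1$. The element $b$ is accepted unless an entire group precedes it, and its acceptance results in error $\lambda$. With $x_0=\lambda^{-1/(\eta-1)}$, the probability of acceptance is
\[
\int_0^1(1-x^{\eta-1})^\lambda\,dx\ge\int_0^{x_0}(1-\lambda x^{\eta-1})\,dx=\Big(1-\frac1\eta\Big)x_0\ge\frac23x_0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lb-lin}
Both classes in Theorem~\ref{thm:lin} have ratio at least $d/2$.
\end{theorem}
\begin{proof}
Assume $d\ge2$. Embed $\real^{d-1}$ into $\real^d$ by appending to each point the negated sum of its coordinates. Adding a constant to all coordinates of $a$ does not affect the embedded points. Both classes therefore induce exactly the linear classifiers of $\real^{d-1}$, and we work there.

Let $b$ be the origin, with label $-1$. For $m>d$ and $i=1,\ldots,2m$, let $p_i=(-1)^i(1,i,\ldots,i^{d-2})$, with label 1. Then $a\cdot p_i=(-1)^if(i)$, where $f$ is the polynomial of degree at most $d-2$ with coefficient vector $a$. Mapping everything to 1 has error 1.

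A classifier that is correct on $b$ has $\theta>0$. If it is also correct on $p_{2j-1}$ and $p_{2j}$, then $f$ changes sign between $2j-1$ and $2j$. This happens for at most $d-2$ values of $j$, so the error is at least $m-d$. On the other hand, by interpolation, $b$ is consistent with any $d-1$ of the $p_i$. It is thus accepted whenever it is among the first $d$ elements. The expected error is at least $\frac d{2m+1}(m-d)$, which tends to $d/2$.
\end{proof}

Restricting the monotone classifiers to the linear ones thus raises the ratio from 2 to $\Theta(d)$.

\section{A Lower Bound for Large Helly Numbers}

The preceding lower bounds are compatible with a ratio of $O(\lambda\log\eta)$. In fact, Theorem~\ref{thm:vc} needs a factor polynomial in $\eta$.

\begin{theorem}\label{thm:lb-eta}
There are classes with arbitrarily large finite $\eta$ whose ratio is $\Omega(\lambda\,(\eta/\log\eta)^{1/3})$.
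\end{theorem}

Fix $\ell\ge2$ and an even $u=\Theta(\ell^2\log\ell)$ with a sufficiently large hidden constant. We construct a class with $\lambda\le u$, $u/2\le\eta\le\ell u/2+2$, and ratio $\Omega(\ell u)$. This proves the theorem.

\head{The Class.} Build a tree with levels $1,\ldots,\ell$. Every node $v$ owns a separate set $U_v$ of $u$ points. An internal node has one child for each subset of $U_v$ of size $u/2$. A {\em walk} starts at the root and, at each node $v$ it visits, selects a subset $Y\subseteq U_v$ with $|Y|\ge u/2$. If $|Y|=u/2$ and $v$ is internal, the walk must proceed to the child of $Y$. Otherwise it stops. Each walk defines a classifier that maps exactly the selected points to 1. Finally, add a point $b$ and a classifier $h^*$ that maps only $b$ to 1.

\head{Its VC-Dimension.} A shattered set of size at least 2 avoids $b$ and lies along one root-to-leaf path. Mapping a point to 1 determines the classifier at all proper ancestors of the point's node. The set thus lies in a single node, and $\lambda\le u$.

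\head{Its Helly Number.} The point $b$ and $u/2+1$ points of the root, all labeled $-1$, form a conflict. For the upper bound, let $S$ be an inconsistent set in which every two elements are consistent. Then $S$ does not give $b$ the label 1, because only $h^*$ agrees with that label.

If $S$ has elements of label 1, let $z$ be a deepest one and $v$ its node. Otherwise $S$ contains $b$ with label $-1$, as $h^*$ does not fit $S$; let $z$ be this element and $v$ the root. By pairwise consistency, no point has both labels, all elements of label 1 lie on the path to $v$, and the elements at proper ancestors of $v$ agree with the selections leading to $v$.

Starting from $v$, select at each node all the points that $S$ does not label $-1$, and descend as a walk would. If the selections formed a valid walk, its classifier would fit $S$. Hence, we pass through nodes with exactly $u/2$ points of label $-1$ and arrive at a node with more. Take $z$, the $u/2$ points of label $-1$ at each node passed, and $u/2+1$ such points at the last node. This set is inconsistent and has at most $\ell u/2+2$ elements.

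\head{The Input.} Let $P$ contain $b$ once and each level-$j$ point $2\ell-j$ times, all with label $-1$. Then $k^*=1$. Say that a point {\em appears} when the first of its copies rings. Starting at the root $v_1$, define for $j=1,\ldots,\ell$:
\begin{itemize}
\item $s_j$ as the time by which exactly $u/2$ points of $U_{v_j}$ have first appeared;
\item $Y_j$ as the set of the other $u/2$ points of $U_{v_j}$;
\item $v_{j+1}$ as the child of $Y_j$, if $j<\ell$.
\end{itemize}
Set $t_j=(\ln2)/(2\ell-j-\frac12)$ for $0\le j\le\ell$. A level-$j$ point appears by time $t_{j-1}$ with probability $\frac12-\Omega(1/\ell)$, and by time $t_j$ with probability $\frac12+\Omega(1/\ell)$. The node $v_j$ is determined by the rings at levels $1,\ldots,j-1$. By Hoeffding's inequality and the choice of $u$, we thus have $t_{j-1}<s_j\le t_j$ with probability at least $1-1/(2\ell)$. Independently, $b$ rings before $t_0$ with probability $\Omega(1/\ell)$. Hence, with probability $\Omega(1/\ell)$, the element $b$ rings before $s_1$ and $s_1<\cdots<s_\ell$.

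We claim that the scan then rejects exactly the copies of $Y=Y_1\cup\cdots\cup Y_\ell$. As long as no copy of $Y$ has been accepted, all other rings are accepted, because $Y$ defines a classifier. A copy of $Y_j$ rings after $s_j$. By then, $b$ and the points of $U_{v_i}\setminus Y_i$ for all $i\le j$ have been accepted. These force the selections $Y_1,\ldots,Y_j$, so the copy is rejected. The claim follows by induction.

The error in this event is at least $\ell\cdot\frac u2\cdot\ell$. The expected error is therefore $\Omega(\ell u)$, as required.

\section{Conclusions}

Among the classes of finite VC-dimension, believing every probed label costs \RPE{} only a constant factor precisely when conflicts have bounded size. For each fixed Helly number $\eta$, the worst factor is $\Theta(\lambda^{1-1/(\eta-1)})$. Monotone classifiers owe their ratio of 2 to having $\eta=2$, the only value at which the dependence on $\lambda$ vanishes.

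Two questions remain open. First, we have not determined the worst-case growth of $\rho/\lambda$ as a function of $\eta$; up to logarithmic factors, it lies between $\eta^{1/3}$ and $\eta$. Second, we have no characterization for classes with infinite VC-dimension and $3\le\eta<\infty$.

\begin{thebibliography}{99}\small
\bibitem{bp75} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. {\em Math. Z.}, 143, 1975.
\bibitem{bbl09} M.-F. Balcan, A.~Beygelzimer, and J.~Langford. Agnostic active learning. {\em JCSS}, 75(1), 2009.
\bibitem{behw89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. {\em JACM}, 36(4), 1989.
\bibitem{bhmz20} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In {\em COLT}, 2020.
\bibitem{cs89} K.~L. Clarkson and P.~W. Shor. Applications of random sampling in computational geometry, II. {\em Discrete Comput. Geom.}, 4, 1989.
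\bibitem{cal94} D.~Cohn, L.~Atlas, and R.~Ladner. Improving generalization with active learning. {\em Machine Learning}, 15(2), 1994.
\bibitem{fgk10} F.~V. Fomin, S.~Gaspers, D.~Kratsch, M.~Liedloff, and S.~Saurabh. Iterative compression and exact algorithms. {\em Theor. Comput. Sci.}, 411, 2010.
\bibitem{h14} S.~Hanneke. Theory of disagreement-based active learning. {\em Found. Trends Mach. Learn.}, 7(2--3), 2014.
\bibitem{h16} S.~Hanneke. Refined error bounds for several learning algorithms. {\em JMLR}, 17(135), 2016.
\bibitem{hsv95} K.-U. H\"offgen, H.~U. Simon, and K.~S. Van Horn. Robust trainability of single neurons. {\em JCSS}, 50(1), 1995.
\bibitem{klmy19} D.~Kane, R.~Livni, S.~Moran, and A.~Yehudayoff. On communication complexity of classification problems. In {\em COLT}, 2019.
\bibitem{lp17} G.~Last and M.~Penrose. {\em Lectures on the Poisson Process}. Cambridge University Press, 2017.
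\bibitem{m95} J.~Matou\v{s}ek. On geometric optimization with few violated constraints. {\em Discrete Comput. Geom.}, 14, 1995.
\bibitem{mpr10} R.~Meir, A.~D. Procaccia, and J.~S. Rosenschein. On the limits of dictatorial classification. In {\em AAMAS}, 2010.
\bibitem{mlg26} A.~S. Moakhar, T.~Laoaron, F.~Ghahremani, K.~Banihashem, and M.~Hajiaghayi. Active learning for decision trees with provable guarantees. arXiv:2601.20775, 2026.
\bibitem{t18} Y.~Tao. Entity matching with active monotone classification. In {\em PODS}, 2018.
\bibitem{t25} Y.~Tao. Monotone classification with relative approximations. arXiv:2506.10775, 2025.
\bibitem{v22} N.~Veldt. Growing a random maximal independent set produces a 2-approximate vertex cover. arXiv:2209.04673, 2022.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Standard Tools}\label{app}

\noindent{\bf The Mecke Equation} \cite[Theorem 4.1]{lp17}{\bf .} Let $\Pi\subseteq P\times(0,\infty)$ be the set of rings. For every measurable $f\ge0$,
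\[
\E\sum_{(p,s)\in\Pi}f(p,s,\Pi)=\sum_{p\in P}\int_0^\infty\E\big[f(p,s,\Pi\cup\{(p,s)\})\big]\,ds.
\]
To obtain \eqref{eqn:mecke}, let $f$ equal $F(s,(D_t)_{t\ge s})$ if $(p,s)$ is the first live ring, and 0 otherwise.

\head{Sauer's Lemma.} A set is {\em shattered} by $\HH$ if $\HH$ induces all its labelings, and the VC-dimension is the supremum of the sizes of finite shattered sets. A class of VC-dimension at most $\lambda$ induces at most $\sum_{i=0}^\lambda\binom ri$ labelings on $r$ points. For $r\ge\lambda$, this sum is at most $(er/\lambda)^\lambda$.

\head{Helly's Theorem.} If finitely many convex sets in $\real^m$ have an empty intersection, then so do some $m+1$ or fewer of them.

\head{Hoeffding's Inequality.} The average of $u$ independent Bernoulli variables exceeds its expectation by at least $\gamma$ with probability at most $e^{-2u\gamma^2}$. The same bound holds for falling below it by at least $\gamma$.

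\end{document}
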